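\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sp}{\mathbb S}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\la}{\lambda}
\newcommand{\ze}{\zeta}
\newcommand{\vp}{\varphi}
\newcommand{\hx}{\hat x}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\bf Phaseless far field patterns at one frequency determine a smooth, positively curved convex sound-soft obstacle up to translation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
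The modulus of the far field pattern of a plane wave does not change when the scatterer is translated. We prove that nothing else is lost for a convex sound-soft obstacle in two or three dimensions with $C^\infty$ boundary of positive curvature. The modulus at one arbitrary wave number, known on an open set of pairs of incident and observation directions, determines such an obstacle up to translation among all sound-soft Lipschitz obstacles. In particular, there is no point reflection ambiguity. No reference scatterer, superposition of waves, smallness or analyticity is needed. The proof continues the data to evanescent waves and combines energy conservation with a dimension count.

\medskip\noindent{\bf AMS subject classifications:} 35P25, 35R30, 78A46, 52A15
\end{abstract}

\section{Introduction}

{\em Inverse scattering theory} seeks to identify an object from the waves that it scatters, and it is well developed when both amplitude and phase are measured \cite{CK}. Many detectors, however, record only intensities. This paper asks whether the intensities produced by ordinary plane waves of one frequency already determine the shape of the object.

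We first describe the model. Fix $k>0$ and $n\in\{2,3\}$. An {\em obstacle} is a nonempty bounded open set $D\subset\R^n$ with Lipschitz boundary and connected exterior. It is {\em smooth} if $\pa D$ is $C^\infty$. All obstacles are sound-soft. Thus, for $\theta\in\Sp^{n-1}$, the total field $u=e^{ikx\cdot\theta}+u^s$ satisfies
\[
\Delta u+k^2u=0\ \text{ in }\R^n\setminus\ov D,\qquad u=0\ \text{ on }\pa D,\qquad
\lim_{r=|x|\to\infty}r^{\frac{n-1}2}(\pa_ru^s-iku^s)=0 .
\]
The far field pattern $u^\infty_D(\hx,\theta)$ of $u^s$ is normalized so that the outgoing fundamental solution $\Phi(\cdot,y)$ has the pattern $e^{-ik\hx\cdot y}$. Shifting $D$ by $y$ multiplies $u_D^\infty$ by $e^{iky\cdot(\theta-\hx)}$ \cite{KR}. The natural form of the first inverse problem posed by Ji, Liu and Zhang \cite{JLZ} is therefore the following.

\medskip
{\bf (IP1):\quad\em Does $|u^\infty_D|$ on $\Sp^{n-1}\times\Sp^{n-1}$ determine $D$ up to translation?}
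\medskip

As noted in \cite{JLZ}, the known answers for obstacles are special. The radius of a small centered ball is determined by one phaseless datum \cite{LZ}, and Majda \cite{Majda} recovered smooth strictly convex obstacles in the limit $k\to\infty$. Later uniqueness results at a fixed frequency change the experiment. They use superpositions of incident waves, with or without a reference ball \cite{XZZ1,XZZ2,ZG}. Phase retrieval methods add a reference point scatterer \cite{JLZ} or a known background \cite{NS}. For the unchanged experiment, unitarity fixes the phase, up to conjugation and sign, under a smallness condition \cite{Martin,Newton}. It does not do so for general unitary amplitudes \cite{Crichton}. Rotation invariant entire amplitudes were studied in \cite{IM}.

We answer (IP1) for Majda's class at every fixed $k$. Theorem \ref{main} states that {\em if $D_1$ is a smooth convex obstacle of positive Gauss curvature, $D_2$ is any obstacle, and $|u^\infty_{D_1}|=|u^\infty_{D_2}|$ on a nonempty open subset of $\Sp^{n-1}\times\Sp^{n-1}$, then $D_2$ is a translate of $D_1$.} For general nonconvex obstacles we do not settle (IP1), although the central step, Theorem \ref{noexchange}, needs no convexity.

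The linear analogue of (IP1) is the covariogram problem, in which $|\widehat{1_D}|$ is given. Bianchi \cite{Bianchi} solved it for smooth, positively curved convex bodies. In both problems, local asymptotics cannot tell which of two opposite pieces of the boundary is which. In the covariogram problem $D$ and $-D$ really do have the same data. Here we show that multiple scattering tells them apart. If two opposite pieces were exchanged, energy conservation would force the far fields of certain evanescent waves to be nearly orthogonal. We show that these far fields lie close to a space whose dimension is too small for this.

Reading support functions from exponential solutions is Ikehata's enclosure method \cite{Ikehata}. Exploiting the special structure of the absorptive part of an entire amplitude goes back to \cite{IM}. Our boundary estimates combine almost analytic extensions \cite{MS} with the parameter trick of \cite{Angenent}. In three dimensions we also use a geometric theorem of Martinez-Maure \cite{MM}, of which we include a proof.

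Section \ref{Pre} derives two identities from the data and extracts the local information. Section \ref{Def} estimates the scattering of evanescent waves by a boundary that need not be analytic. Section \ref{Uni} contains the uniqueness results.

\section{Preliminaries}\label{Pre}

We put $d=n-1$. The dot product on $\C^n$ is bilinear, $\nu$ is the outward normal of $D$, and $f\asymp g$ means $cg\le f\le Cg$ with positive constants.

\subsection{Scattering of evanescent plane waves}

Let $\Sigma=\{\ze\in\C^n:\ze\cdot\ze=-k^2\}$ and $e_\ze(x)=e^{\ze\cdot x}$. We write
\[
\ze=\la\om+i\sqrt{\la^2+k^2}\,\tau,\qquad \la\ge0,\quad \om,\tau\in\Sp^{n-1},\quad\om\perp\tau .
\]
Note that $|\ze\cdot y|\le|\Im\ze|$ for real unit vectors $y$. Let $h(p)=\sup_{x\in D}p\cdot x$ and $H(\ze)=h(\Re\ze)$. Let $\Lambda f=-\pa_\nu w$, where $w$ is the radiating solution with boundary values $f$. For $\ze,\eta\in\Sigma$ define
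\begin{gather*}
B(\ze,\eta)=\int_{\pa D}(\pa_\nu e_\ze+\Lambda e_\ze)\,\ov{e_\eta}\,ds,\qquad B^\dagger(\ze,\eta)=\ov{B(\eta,\ze)},\\
a(\ze)(\theta)=B(\ze,ik\theta),\qquad N(\ze,\eta)=\langle a(\ze),a(\eta)\rangle_{L^2(\Sp^{n-1})}.
\end{gather*}
The three kernels are holomorphic in $(\ze,\bar\eta)$, and $a(\ze)$ is the far field pattern of the radiating solution $w_\ze$ with boundary values $e_\ze$. Green's formula and the radiation condition give, as for real plane waves \cite{CK},
\begin{equation}\label{basic}
u^\infty_D(\hx,\theta)=-B(ik\theta,ik\hx),\qquad B(\ze,\eta)=B(\bar\eta,\bar\ze),\qquad B^\dagger-B=ic_*N,
\end{equation}
where $c_*>0$ depends only on $k$ and $n$. In particular, $\|a(\bar\ze)\|=\|a(\ze)\|$.

For $g\in L^2(\Sp^{n-1})$ let $u_g=v_g+u_g^s$ be the total field of the incident wave $v_g(x)=\int e^{-ik\theta\cdot x}g(\theta)\,ds(\theta)$. By \eqref{basic},
\begin{equation}\label{alpha}
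\alpha_g(\ze):=\int_{\pa D}e_\ze\,\pa_\nu u_g\,ds=\int_{\Sp^{n-1}}a(\ze)\,g\,ds .
\end{equation}
Insert Weyl's plane wave expansion of $\Phi$ into $u^s_g=-\int_{\pa D}\Phi(\cdot,y)\pa_\nu u_g\,ds(y)$. In any Cartesian coordinates this gives, for $x_n>h(e_n)$,
\begin{equation}\label{weyl}
u^s_g(x)=-\frac1{2(2\pi)^d}\int_{\R^d}e^{-\ze\cdot x}\alpha_g(\ze)\frac{d\xi}{\ze_n},\qquad \ze=\big(i\xi,\sqrt{|\xi|^2-k^2}\big),
\end{equation}
where the root equals $-i\sqrt{k^2-|\xi|^2}$ for $|\xi|<k$. The tangential gradient of $\ze\cdot x$ on $\pa D$ has length at least $\la$. So for smooth $D$, integration by parts in \eqref{alpha} yields
\begin{equation}\label{decay}
\|a(\ze)\|_{L^\infty}\le C_j(1+\la)^{-j}e^{H(\ze)}\qquad\text{for every }j.
\end{equation}

\begin{lemma}\label{size}
Let $D$ be any obstacle and $E(\ze)=2\la^2\int_De^{2\la\om\cdot x}dx$. Uniformly for large $\la$,
\[
|B(\ze,\ze)|\asymp\Re B(\ze,\ze)\asymp E(\ze),\qquad c\la^{2-n}\le E(\ze)e^{-2H(\ze)}\le C\la^2 .
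\]
\end{lemma}

\begin{proof}
Green's formula gives $B(\ze,\ze)=E+\langle\Lambda e_\ze,e_\ze\rangle$, and $\|e_\ze\|_{H^1(D)}^2\asymp E$. The operator $\Lambda:H^{1/2}\to H^{-1/2}$ is the sum of a bounded nonnegative operator and a compact one \cite{McLean}. The latter contributes $o(E)$, because $E^{-1/2}e_\ze\to0$ weakly in $H^1(D)$. The bounds for $E$ follow from the interior cone property.
\end{proof}

\subsection{Two identities for the phaseless data}

From now on $D_1,D_2$ denote obstacles such that
\begin{equation}\label{data}
|u^\infty_{D_1}|=|u^\infty_{D_2}|\quad\text{on a nonempty open subset of }\Sp^{n-1}\times\Sp^{n-1}.
\end{equation}
We put $D_3=-D_2$ and $D_4=-D_1$, and a subscript $j$ refers to $D_j$.

\begin{lemma}\label{identities}
We have $h_1+h_4=h_2+h_3$, and on $\Sigma\times\Sigma$
\begin{align}
B_1B_4^\dagger&=B_2B_3^\dagger,\label{prod}\\
N_1B_4+N_3B_2&=N_4B_1+N_2B_3.\label{four}
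\end{align}
\end{lemma}

\begin{proof}
Clearly $B_{-D}(\ze,\eta)=B_D(-\ze,-\eta)$. For purely imaginary $\ze,\eta$, this and \eqref{basic} give $\ov{B_D}=B_{-D}^\dagger$. So \eqref{data} is \eqref{prod} on an open subset of $(ik\Sp^{n-1})^2$. The sphere $ik\Sp^{n-1}$ is maximally totally real in the connected manifold $\Sigma$, so \eqref{prod} holds everywhere. Applying $\dagger$ gives $B_1^\dagger B_4=B_2^\dagger B_3$. Subtracting this from \eqref{prod} and using $B_j^\dagger=B_j+ic_*N_j$ gives \eqref{four}. The first assertion follows from \eqref{prod} with $\eta=\ze$ and Lemma \ref{size}.
\end{proof}

\subsection{Curvature at opposite boundary points}

Let $D$ be smooth. A direction $\om$ is {\em nondegenerate} if $\om\cdot x$ attains its maximum over $\ov D$ at a single point $x(\om)$, and the second fundamental form is positive definite there. We denote the inverse of this form by $R(\om)$. By Sard's theorem and the almost everywhere differentiability of $h$, these directions form an open set of full measure. On this set $h$ is smooth, $\nabla h(\om)=x(\om)$, and $R(\om)$ is the Hessian of $h$ on $\om^\perp$.

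\begin{lemma}\label{asym}
If $\om$ is nondegenerate, then as $\la\to\infty$,
\begin{align}
E(\ze)&=(1+o(1))\,\pi^{d/2}\la^{1-d/2}\sqrt{\det R(\om)}\;e^{2H(\ze)}\quad\text{locally uniformly in }\om,\label{Eas}\\
B(\ze,\ze)&=2E(\ze)\Big(1+\frac{\tr R^{-1}-R^{-1}\tau\cdot\tau}{2\la}+o(\la^{-1})\Big).\label{Bas}
\end{align}
\end{lemma}

\begin{proof}
Let $J=\|e_\ze\|^2_{L^2(\pa D)}$. Since $E=\la\int_{\pa D}\om\cdot\nu\,|e_\ze|^2ds$, Laplace's method gives \eqref{Eas} and $E\sim\la J$.

Let $\Lambda_0$ be the interior Dirichlet-to-Neumann map of the Laplacian, and let $v$ be the harmonic extension of $e_\ze|_{\pa D}$. By Green's formula,
\[
|\langle\Lambda_0e_\ze,e_\ze\rangle-E|=k^2\Big|\int_De_\ze\bar v\,dx\Big|\le C\|e_\ze\|_{L^2(D)}J^{1/2}=o(J).
\]
We use the standard symbol formula \cite[Ch.~12, \S C]{Taylor}: $\Lambda_0-\sqrt{-\Delta_{\pa D}}$ is a pseudodifferential operator of order zero with principal symbol $-\frac12(\tr\mathrm{II}-\mathrm{II}(\xi,\xi)/|\xi|^2)$. The same holds for $\Lambda$ with the opposite sign, since $k$ enters only at order $-1$. The wave packets $J^{-1/2}e_\ze|_{\pa D}$ concentrate at $x(\om)$ with codirection $\tau$. Hence
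\[
\langle(\Lambda-\Lambda_0)e_\ze,e_\ze\rangle=(\tr R^{-1}-R^{-1}\tau\cdot\tau+o(1))J,
\]
and \eqref{Bas} follows.
\end{proof}

\begin{lemma}\label{exchange}
Let $D_1,D_2$ be smooth and let $\om$ be nondegenerate for $D_1,\dots,D_4$. If $R_1(\om)-R_2(\om)$ is positive definite, then $R_1(\om)=R_3(\om)$.
\end{lemma}

\begin{proof}
By Lemma \ref{identities}, $R_1+R_4=R_2+R_3=:S^{-1}$. Insert Lemma \ref{asym} into $|B_1B_4|=|B_2B_3|$ and note that $E$ does not depend on $\tau$. We find that $\det R_1\det R_4=\det R_2\det R_3$, and that $R_1^{-1}+R_4^{-1}$ and $R_2^{-1}+R_3^{-1}$ differ by a multiple of the identity. These two positive matrices have the same determinant, namely $(\det S\det R_1\det R_4)^{-1}$, so they are equal. Inverting them gives
\[
R_1-R_1SR_1=R_2-R_2SR_2 .
\]
With $P=R_1-R_2$ and $P'=R_1-R_3=R_1+R_2-S^{-1}$, this reads $PSP'+P'SP=0$. Thus $S^{1/2}P'S^{1/2}$ anticommutes with a positive definite matrix, and so it vanishes.
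\end{proof}

The next lemma supplies directions of this kind. For $n=3$ it is equivalent to a theorem of Martinez-Maure on surfaces of constant width \cite{MM}.

\begin{lemma}\label{odd}
Let $f\in C^\infty(\R^n\setminus\{0\})$ be real, odd and homogeneous of degree one. If its Hessian on $\om^\perp$ is definite for no $\om\in\Sp^{n-1}$, then $f$ is linear.
\end{lemma}

\begin{proof}
For $n=2$ the Hessian vanishes. Let $n=3$ and suppose that $Y=\nabla f(\Sp^2)$ is not a point. For almost every unit vector $p$, the function $X\mapsto p\cdot X$ has a unique maximizer $X(p)$ and a unique minimizer $X(-p)\ne X(p)$ on $Y$. Call $X(p)$ {\em special} if $X(p)\ne\nabla f(p)$. Since $\nabla f$ is even, at least one of $X(\pm p)$ is special.

We claim that if $X$ is special, then $\nabla f(\om)=X$ whenever $f(\om)=X\cdot\om$. We may assume $X=0$ and $p=e_3$. Then $\pa_3f\le0$ on $\Sp^2$, with equality exactly on the nonempty symmetric set $Z=\{\nabla f=0\}$, and $\pm e_3\notin Z$. By Euler's identity, $f=0$ on $Z$. As $f$ is monotone on vertical lines, its zero set on each meridian is a point or an arc, and an arc lies in $Z$. So it suffices to show that $Z$ meets every meridian.

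If it does not, it misses a great circle, say $x_1=0$. Consider $F(y_2,y_3)=f(1,y_2,y_3)$. Then $\det\nabla^2F\le0$, $\max\pa_3F=0$, and $\pa_3F<-c$ near infinity for some $c>0$. Let $\chi$ be a smooth function that vanishes on $(-\infty,-c]$ and has $\chi'>0$ elsewhere. Stokes' theorem for the form $\chi(\pa_3F)\,d(\pa_2F)$ gives $\int\chi'(\pa_3F)\det\nabla^2F=0$. So $\det\nabla^2F=0$ where $\pa_3F>-c$. Therefore $\nabla F$ is constant on a closed regular level curve of $\pa_3F$ with level in $(-c,0)$, and $F$ agrees there with an affine function. The two also agree inside the curve, because otherwise $\nabla^2F$ would be definite somewhere. This contradicts the regularity of the curve and proves the claim.

If $X,X'$ are special, the odd functions $f-X\cdot\om$ and $f-X'\cdot\om$ have a common zero on $\Sp^2$ by the Borsuk--Ulam theorem. So $X=X'$. Hence almost every linear functional has one sign on $Y-X$, and $Y-X$ lies on a line $\R v$. Then $f(x)-X\cdot x$ depends only on $v\cdot x$. It is odd and homogeneous, hence linear, which is a contradiction.
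\end{proof}

\section{Complex deformations of the boundary}\label{Def}

In this section $D$ is smooth and $U'$ is a compact set of nondegenerate directions. The {\em chart at} $\om_0\in U'$ is a Cartesian system with origin $x(\om_0)$ and $e_n=\om_0$. In it we write $\ze=(\ze',\ze_n)$. For a small fixed $r_0$ the boundary near the origin is
\[
\gamma(s)=(s,\vp(s)),\quad |s|\le4r_0,\qquad \vp(0)=0,\quad\nabla\vp(0)=0,\quad\nabla^2\vp\le-c,
\]
and the region above this graph lies outside $\ov D$. For $\om$ close to $e_n$ we have
\begin{equation}\label{away}
|e_\ze|\le e^{H(\ze)-c\la}\quad\text{on }\pa D\setminus\gamma(\{|s|<r_0\}).
\end{equation}
Fix $\chi\in C_c^\infty(\{|s|<3r_0\})$ with $0\le\chi\le1$ and $\chi=1$ for $|s|\le r_0$. The constants below do not depend on the chart or on the parameters $m,\eps,r,\mu,\ze$.

\subsection{Regularity of finite order}

We write $\|\nabla^jf\|$ for the norm of the $j$-th derivative as a multilinear form on real vectors. By Banach's theorem \cite{Banach}, it equals $\sup_{|y|=1}|(y\cdot\nabla)^jf|$. For a complex vector $w$ let
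\[
|w|_*=\inf\Big\{\sum|t_l|:\ w=\sum t_ly_l,\ t_l\in\C,\ y_l\text{ real unit vectors}\Big\}\le\sqrt2\,|w|,
\]
so that $|\nabla^jf\,w^j|\le\|\nabla^jf\|\,|w|_*^j$. Given a constant $C_0\ge\sup\|\nabla^5\vp\|$ and $0\le\eps\le1$, we call $\vp$ {\em $(m,\eps)$-regular at $s$} if
\[
\eps^j\|\nabla^{j+5}\vp(s)\|\le C_0\,j!\qquad(1\le j\le m).
\]
In this case the derivatives of order at most three in $(s,w)$ of
\[
\vp_m(s,w)=\sum_{j\le m}\frac{\nabla^j\vp(s)\,w^j}{j!}
\]
are bounded for $|w|_*\le\eps$, independently of $m$ and $\eps$. Indeed, the terms of the differentiated sums are $O((1+j)^{-2})$.

\begin{lemma}\label{transfer}
Let $u$ be smooth up to $\pa D$, with $u=0$ and $|\pa_\nu u|\ge c>0$ on the graphs above. There are constants $C_0,C_1$ with the following property. If $0\le\eps\le1/(2C_1)$ and
\[
\eps^j\|\nabla^{j+7}u(\gamma(s))\|\le j!\qquad(1\le j\le m),
\]
then $\vp$ is $(m,\eps')$-regular at $s$, where $\eps'=\eps(1-C_1\eps)(1+|\nabla\vp(s)|^2)^{-1/2}$.
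\end{lemma}

\begin{proof}
Assume $\eps>0$, and let $T(z)$ be the Taylor polynomial of $u$ at $\gamma(s)$ of degree $m+7$. As above, its derivatives of order at most five are bounded for $|z|_*\le\eps$. If $|w|_*\le\eps'$ and $|t|\le C_1\eps^2$, then $z=(w,\nabla\vp(s)\cdot w+t)$ satisfies $|z|_*\le\eps$, and
\[
T(z)=t\,\pa_nu(\gamma(s))+O(\eps^2),\qquad \pa_nT(z)=\pa_nu(\gamma(s))+O(\eps).
\]
For large $C_1$, Rouch\'e's theorem gives a unique root $t=t(w)$ of $T(z)=0$. It is holomorphic, and implicit differentiation bounds its derivatives up to order five. Since $u\circ\gamma=0$, it agrees with $\vp(s+w)-\vp(s)-\nabla\vp(s)\cdot w$ to order $m+7$ at $w=0$. Now apply Cauchy's estimates to $(y\cdot\nabla)^5t$ on the disc of radius $\eps'$ in $\C y$, for each real unit vector $y$.
\end{proof}

\subsection{Deformation of the local boundary value problem}

Let $Q$ be a smooth convex domain with
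\[
\{|s|<3r_0,\ 0<y<3r_0\}\subset Q\subset\{|s|<4r_0,\ 0<y<4r_0\},
\]
and let $\Psi_0(s,y)=(s,\vp(s)+y)$. We take $r_0$ so small that the Helmholtz form is coercive on $H_0^1(\Psi_0(Q))$. Functions of $s$ supported in $|s|<3r_0$ are regarded as functions on $\pa Q$.

Let $m\ge2$, and let $\delta\in C_c^\infty(\{|s|<r_0\};\C^d)$ satisfy
\begin{equation}\label{field}
\|\delta\|_{C^2}\le c_0,\qquad \vp\text{ is $(m,|\delta(s)|_*)$-regular at every }s,
\end{equation}
where $c_0$ is small. Fix $\beta\in C_c^\infty(-r_0,r_0)$ with $0\le\beta\le1=\beta(0)$. For complex $|t|\le1$ put
\[
\Psi_t(s,y)=\big(s+t\beta(y)\delta(s),\ \vp_m(s,t\beta(y)\delta(s))+y\big),\qquad\gamma_t=\Psi_t(\cdot,0).
\]
Then $\|\Psi_t-\Psi_0\|_{C^2}+\|\pa_t\Psi_t\|_{C^2}\le C\|\delta\|_{C^2}$. With $G_t=(\nabla\Psi_t)^T\nabla\Psi_t$, define bilinear forms on $H^{1/2}(\pa Q)$ by
\[
\fb_t(f,\tilde f)=\int_Q(G_t^{-1}\nabla V\cdot\nabla\tilde V-k^2V\tilde V)\det\nabla\Psi_t,\qquad
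\fc_t(f,\tilde f)=\int_{|s|<3r_0}f\tilde f\,\mathbf n_t\,ds .
\]
Here $V,\tilde V$ solve the Dirichlet problem associated with the first integral, with traces $f,\tilde f$, and $\mathbf n_t\cdot z=\det(\pa_1\gamma_t,\dots,\pa_d\gamma_t,z)$. By the Lax--Milgram lemma the forms are holomorphic in $t$, and they and their $t$-derivatives are uniformly bounded.

\begin{lemma}\label{deform}
Let $L\ge1$. Suppose that each of $f_t,\tilde f_t$ is either $\chi e^{\ze\cdot\gamma_t}$ for some $|\ze|\le L$, or a fixed smooth function vanishing on $\{|s|\le r_0,\ y=0\}$. Then for $0\le t\le1$,
\[
\Big|\frac d{dt}\fb_t(f_t,\tilde f_t)\Big|+\Big|\frac d{dt}\fc_t(f_t,\tilde f_t)\Big|\le CL\,t^m\|f_t\|_{C^2}\|\tilde f_t\|_{C^2}.
\]
\end{lemma}

\begin{proof}
Let $X_t=((I+t\nabla\delta)^{-1}\delta)\cdot\nabla_s$ and
\[
\mathfrak r_t(f,\tilde f)=(\pa_t\fb_t)(f,\tilde f)+\fb_t(X_tf,\tilde f)+\fb_t(f,X_t\tilde f).
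\]
The form $\mathfrak r_t$ on $C^2\times C^2$ and the function $(\pa_t-X_t)\gamma_t\in C^1$ are holomorphic and uniformly bounded in the unit disc. We claim that both vanish to order $m$ at $t=0$.

Their Taylor coefficients are polynomials in $\delta$, so it suffices to consider real $\delta$ and small real $t$. Replacing $\vp_m(s,w)$ by $\vp(s+w)$ then changes $\Psi_t$ by $O(t^{m+1})$ and $\pa_t\Psi_t$ by $O(t^m)$. It turns $\Psi_t$ into $\Psi_0\circ\phi_t$, where $\phi_t(s,y)=(s+t\beta\delta,y)$ is a diffeomorphism of $\ov Q$. For this new family,
\[
\fb_t(f\circ\phi_t,\tilde f\circ\phi_t)=\fb_0(f,\tilde f),\qquad(\pa_t-X_t)(f\circ\phi_t)=0\ \text{ on }\pa Q,
\]
so both expressions vanish identically. This proves the claim.

By Schwarz's lemma both expressions are bounded by $C|t|^m$. Hence $\|(\pa_t-X_t)f_t\|_{C^1}\le CL\,t^m\|f_t\|_{C^1}$, and likewise for $\tilde f_t$. It remains to note that
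\[
\frac d{dt}\fb_t(f_t,\tilde f_t)=\mathfrak r_t(f_t,\tilde f_t)+\fb_t((\pa_t-X_t)f_t,\tilde f_t)+\fb_t(f_t,(\pa_t-X_t)\tilde f_t).
\]
The form $\fc_t$ has the same invariance, so the same proof applies to it.
\end{proof}

\begin{lemma}\label{near}
Let $0\le\eps(\cdot)\in C_c^\infty(\{|s|<r_0\})$ with $\|\eps\|_{C^2}\le c_0$, and let $\vp$ be $(m,\eps(s))$-regular at every $s$. Let $v$ be a smooth solution of the Helmholtz equation on $\Psi_0(\ov Q)$ that vanishes on $\gamma(\{|s|\le r_0\})$. If $\la\ge1$ and $|\om-e_n|\le r_0$, then
\[
\Big|\int_{\pa D}\chi\,e_\ze\,\pa_\nu v\,ds\Big|\le C\la^3\|v\|_{C^2}\sup_{|s|\le3r_0,\ 0\le t\le1}t^m\,e^{\la\om\cdot\gamma(s)-\la t\eps(s)(1-\vartheta(s))},
\]
where $\vartheta(s)=C(|\om-e_n|^2+|s|^2+\eps(s))\le\frac12$.
\end{lemma}

\begin{proof}
Take $\delta=i\eps(s)\tau'/|\tau'|$. Since $|\tau_n|\le|\om-e_n|$, Taylor's formula for $\vp_m$ gives
\[
\Re(\ze\cdot\gamma_t)=\la\om\cdot\gamma-t\eps|\Im\ze|\Big(|\tau'|+\tau_n\frac{\tau'\cdot\nabla\vp}{|\tau'|}\Big)+O(\la t^2\eps^2)\le\la\om\cdot\gamma-\la t\eps(1-\vartheta).
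\]
The constant in $\vartheta$ does not depend on $r_0$ or $c_0$, so $\vartheta\le\frac12$ when these are small. Let $f=v\circ\Psi_0|_{\pa Q}$. The integral to be estimated is the value of $-\fb_t(f,\chi e^{\ze\cdot\gamma_t})$ at $t=0$. Compare it with the value at $t=1$ by Lemma \ref{deform}, and use $\|\chi e^{\ze\cdot\gamma_t}\|_{C^2}\le C\la^2\sup|e^{\ze\cdot\gamma_t}|$.
\end{proof}

\subsection{Gaussian decay away from the diagonal}

Let $\ze_0\in\Sigma$ with $\Re\ze_0=\la_0\om_0$, where $\om_0\in U'$ and $\la_0$ is large. Let $\mu\ge\log\la_0$ and $\rho=\sqrt{\mu/\la_0}$, and let $c_1$ be a small constant. We call $(\ze_0,\mu)$ {\em admissible} if there are $m\ge2$, $\eps>0$ and $r\le r_0$ such that, in the chart at $\om_0$,
\begin{equation}\label{adm}
\vp\text{ is $(m,\eps)$-regular for }|s|\le r,\qquad\eps\le c_1r^2,\qquad\Big(\frac\rho{c_1\eps}\Big)^m\le e^{-\mu/c_1}.
\end{equation}
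This implies $\rho\le c_1\eps\le c_1^2r^2$. We will meet two cases.
\begin{enumerate}
\item[(A)] The last inequality in \eqref{adm} holds if $m\le100\la_0\eps$ and $\mu=c_2m\eps$, where $c_2=c_1^2/1000$. Indeed, then $\rho/(c_1\eps)\le1/e$ and $m\ge\mu/c_1$.
\item[(B)] The pair $(\ze_0,\log\la_0)$ is admissible for large $\la_0$. Take a fixed $m>2/c_1$, $r=r_0$ and a fixed small $\eps$.
\end{enumerate}
Near $\ze_0$ we use $\ze'\in\C^d$ as a holomorphic coordinate on $\Sigma$.

\begin{lemma}\label{gauss}
Let $c_1$ be small enough and let $(\ze_0,\mu)$ be admissible. For $\ze,\eta\in\Sigma$ within distance $c\rho\la_0$ of $\ze_0$, and $z=\ze'-\eta'$,
\[
\log\frac{|B(\ze,\eta)|}{|B(\ze,\ze)B(\eta,\eta)|^{1/2}}=-\frac{R(\om_0)z\cdot\bar z}{4\la_0}+O\Big(1+\frac{\rho|z|^2}{\la_0}\Big).
\]
If another smooth obstacle has the same charts and graphs, then its kernel satisfies $|\tilde B(\ze,\eta)-B(\ze,\eta)|\le\la_0^{-1}|B(\ze,\eta)|$.
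\end{lemma}

\begin{proof}
The assertions are translation invariant, so we work in the chart at $\om_0$. Let $\ze,\eta$ be within distance $\rho\la_0$ of $\ze_0$. Then $0\le H(\ze),H(\eta)\le C\mu$. Powers of $\la_0$ may be absorbed in $e^{C\mu}$, and the constants do not depend on $c_1$. Put $\chi_r(s)=\chi(3r_0s/r)$.

{\em Step 1: localization.} For a field $\delta$ as in \eqref{field}, let
\[
f_t=\chi e^{\ze\cdot\gamma_t},\qquad\tilde f_t=\chi e^{\bar\eta\cdot\gamma_t},\qquad B^t=\ze\cdot\fc_t(f_t,\tilde f_t)+\fb_t(f_t,\tilde f_t).
\]
The number $B^0$ depends only on $\ze,\eta$ and $\vp$. Let $w^0$ solve the Helmholtz equation in $\Psi_0(Q)$ with boundary values $f_0$, and let $v=w_\ze-w^0$. Then $v=0$ on $\gamma(\{|s|\le r_0\})$, and $\|v\|_{C^2}\le e^{C\mu}$ by elliptic estimates. By \eqref{away},
\[
B(\ze,\eta)-B^0=-\int_{\pa D}\chi\,e_{\bar\eta}\,\pa_\nu v\,ds+O(e^{C\mu-c\la_0}).
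\]
Apply Lemma \ref{near} with the function $\eps\chi_r$. Separating $t\le\rho/\eps$ from $t\ge\rho/\eps$, and $|s|\le r/3$ from $|s|\ge r/3$, we get
\begin{equation}\label{loc}
|B(\ze,\eta)-B^0|\le e^{C\mu}\big((\rho/\eps)^m+e^{-c\la_0\rho}+e^{-c\la_0r^2}\big)\le e^{C\mu-\mu/c_1}.
\end{equation}

{\em Step 2: moving the saddle point to the origin.} Let $p=\ze+\bar\eta=2\la_0e_n+O(\rho\la_0)$. The function $w\mapsto p'\cdot w+p_n\vp_m(0,w)$ has a unique critical point $s_*=O(\rho)$. Its critical value $F(p)=O(\mu)$ is holomorphic in $p$ and real for real $p$. Differentiating $\nabla F=(s_*,\vp_m(0,s_*))$ shows that
\begin{equation}\label{hess}
\nabla^2\Big(F(p)-\frac{R(\om_0)p'\cdot p'}{4\la_0}\Big)=O(\rho/\la_0).
\end{equation}
Put $q=\ze'+\ze_n\nabla_w\vp_m(0,s_*)=-\bar\eta'-\bar\eta_n\nabla_w\vp_m(0,s_*)$. Then $q=\ze_0'+O(\rho\la_0)$, and $\ze_0'$ is purely imaginary of length at least $\la_0$. So there is a complex matrix $Z=O(\rho)$ with $(I+Z)^Tq=\ze_0'$. Define $\delta$ by
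\[
t_*\delta(s)=\chi_r(s)(s_*+Zs),\qquad t_*=C\rho/\eps,
\]
with $C$ so large that $|\delta|_*\le\eps$. Then $\|\delta\|_{C^2}\le Cc_1$, so \eqref{field} holds. Moreover $t_*^m\le e^{-\mu/c_1}$.

Let $0\le t\le t_*$. The real parts of $\ze\cdot\gamma_t$ and $\bar\eta\cdot\gamma_t$ have Hessians at most $-c\la_0$. At $s=0$ their gradients are $O(\rho\la_0)$ and their sum is $O(\mu)$. Thus $\|f_t\|_{C^2}\|\tilde f_t\|_{C^2}\le e^{C\mu}$, and Lemma \ref{deform} gives
\begin{equation}\label{move}
|B^{t_*}-B^0|\le e^{C\mu-\mu/c_1}.
\end{equation}
At $t=t_*$ we have $p\cdot\gamma_{t_*}(0)=F(p)$ and
\[
\nabla_s(\ze\cdot\gamma_{t_*})(0)=(I+Z)^Tq+\ze_n\frac{\nabla^{m+1}\vp(0)s_*^m}{m!}=\ze_0'+O(\la_0t_*^m)=\ze_0'+O(1).
\]
Likewise $\nabla_s(\bar\eta\cdot\gamma_{t_*})(0)=-\ze_0'+O(1)$. Since $\ze_0'$ is imaginary,
\[
|f_{t_*}(s)|+\la_0^{-1}|\nabla f_{t_*}(s)|\le C|f_{t_*}(0)|e^{-c\la_0|s|^2},
\]
and the same holds for $\tilde f_{t_*}$. Interpolation between $L^2$ and $H^1$ now yields $|B^{t_*}|\le C\la_0^{1-d/2}e^{\Re F(p)}$.

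{\em Step 3: conclusion.} By \eqref{loc} and \eqref{move}, the function $\la_0^{d/2-1}e^{-F(\ze+\bar\eta)}B(\ze,\eta)$ is bounded when $c_1$ is small. It is holomorphic in $(\ze',\bar\eta')$. At $\ze=\eta=\ze_0$ its modulus is bounded below, by Lemma \ref{size} and \eqref{Eas}. Cauchy's estimates therefore give
\[
|B(\ze,\eta)|\asymp\la_0^{1-d/2}e^{\Re F(\ze+\bar\eta)}
\]
within distance $c\rho\la_0$ of $\ze_0$. With \eqref{loc} this proves the second assertion. For the first, expand $\Re F(\ze+\bar\eta)-\frac12F(2\Re\ze)-\frac12F(2\Re\eta)$ about the real point $\Re(\ze+\eta)$. The constant and linear terms drop out, and \eqref{hess} gives the stated formula.
\end{proof}

\section{Uniqueness from phaseless far field patterns}\label{Uni}

\subsection{Opposite parts of the boundary cannot be exchanged}

Suppose that $D_1,D_2$ are smooth and satisfy \eqref{data}, and that $R_1-R_2$ is positive definite at a direction which is nondegenerate for $D_1,\dots,D_4$. We will reach a contradiction.

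By Lemma \ref{exchange}, $h_1-h_3$ is linear near this direction. After translating $D_2$, Lemma \ref{identities} gives a small spherical cap $U$ on which
\begin{equation}\label{caps}
h_1=h_3,\qquad h_2=h_4,\qquad R_1-R_2\ge c>0 .
\end{equation}
So $D_1,D_3$ share the boundary piece $x_1(U)$, and $D_2,D_4$ share $x_2(U)$. For $l=1,2$, let $u_l$ be the total field $u_g$ of $D_l$ with $g=1$. By unique continuation, $\pa_\nu u_l$ vanishes on no open part of $\pa D_l$. Shrinking $U$, we may assume that $|\pa_\nu u_l|\ge c$ on $x_l(U)$.

We apply Section \ref{Def} to all four obstacles. We take for $U'$ a smaller concentric closed cap, take $C_0$ from Lemma \ref{transfer}, and take $r_0$ so small that all normals of the graphs lie in $U$. We take $c_1$ so small that the $O(\rho)$ coefficient in Lemma \ref{gauss} is small compared with $R_1-R_2$.

Let
\[
A(\ze)=(a_1(\ze),a_3(\ze)),\qquad A'(\ze)=(a_2(\ze),a_4(\ze)),
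\]
with values in $L^2(\Sp^{n-1})^2$. Take real parts in \eqref{four} with $\eta=\ze$. By Lemma \ref{size} and \eqref{Eas}, for $\om\in U$ and large $\la$,
\begin{equation}\label{balance}
|B_j(\ze,\ze)|\asymp\la^{1-d/2}e^{2H_j(\ze)},\qquad\|A(\ze)\|e^{-H_1(\ze)}\asymp\|A'(\ze)\|e^{-H_2(\ze)}.
\end{equation}
Fix an open ball $\mathcal O$ containing the closed obstacles. Let $M(\ze)$ be the least number such that
\[
|\alpha_g(\ze)|\le M(\ze)\,\|v_g\|_{L^\infty(\mathcal O)}\quad\text{for all $g$, for both $D_1$ and $D_3$.}
\]
The next lemma finds places where the far field $A$ is not much smaller than $M$.

\begin{lemma}\label{select}
In this situation there are a constant $C$ and a sequence of pairs $(\ze_0,\mu)$, admissible for all four obstacles and with $\la_0\to\infty$, having the following property. For each pair there is a real affine function $\ell$ on $\C^n$ such that
\[
\|A(\ze_0)\|\ge e^{\ell(\ze_0)-C\mu},\qquad M(\ze)\le e^{\ell(\ze)+C\mu}\quad\text{for }\ze\in\Sigma,\ |\ze-\ze_0|\le\rho\la_0 .
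\]
\end{lemma}

\begin{proof}
Fix a nonzero smooth $\psi:\Sp^{n-1}\to[0,1]$ supported in the interior of $U'$. We take its support so small that it corresponds to a subset of $\{|s|<r_0\}$ in the charts at each of its points. For small $\kappa>0$ put $\eps(\nu)=\kappa\psi(\nu)^2$, and consider the inequalities
\begin{equation}\label{Ij}
\eps(\nu)^j\,\|\nabla^{j+7}u_l(x_l(\nu))\|\le j!\qquad\text{for all }\nu\in U,\ l=1,2 .
\end{equation}

{\em Case 1: for some $\kappa$, \eqref{Ij} holds for all $j\ge1$.} Fix $\om_0$ with $\psi(\om_0)>0$. By Lemma \ref{transfer} there are fixed $r$ and $\eps\le c_1r^2$ such that both graphs at $\om_0$ are $(m,\eps)$-regular on $|s|\le r$ for every $m$. By (A) with $m=\lfloor\la_0\eps\rfloor$, every large $\ze_0$ with direction $\om_0$ belongs to an admissible pair with $\mu\asymp\la_0$.

Along some sequence of such $\ze_0$ we have $\|a_1(\ze_0)\|\ge e^{-C\la_0}$. Otherwise \eqref{weyl} would extend every $u_g^s$ to an entire radiating solution, which is zero. Then every $v_g$ would vanish on $\pa D_1$, which is absurd. Since trivially $M(\ze)\le e^{C\la_0}$, we can take $\ell=0$.

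{\em Case 2: for every $\kappa$, \eqref{Ij} fails for some $j$.} Let $m+1$ be the first such index. Then $m\to\infty$ as $\kappa\to0$. Below, constants do not depend on $\kappa$, and $o(\cdot)$ refers to $\kappa\to0$. Choose $l$ and $\om_*$ at which \eqref{Ij} fails, and put
\[
\psi_*=\psi(\om_*),\qquad\eps_*=\kappa\psi_*^2,\qquad K=\frac m{10\eps_*},\qquad r=c\psi_*,
\]
with $c$ small. We use the chart of $D_l$ at $\om_*$. Moving the origin there only changes $\ell$. Write $\eps(s)$ for the value of $\eps$ at the normal at $\gamma(s)$, and let $b=m\nabla_s\log\eps(0)$. Then
\begin{equation}\label{weight}
|b|\le\frac{Cm}{\psi_*},\qquad\eps(s)\le2\eps_*+C|s|^2,\qquad
\Big(\frac{\eps_*}{\eps(s)}\Big)^m\le e^{-b\cdot s+Cm|s|^2/\psi_*^2}\ \text{ if }|s|\le r .
\end{equation}

{\em The lower bound.} The failure of \eqref{Ij} gives
\begin{equation}\label{fail}
\|\nabla^{m+8}u_l(0)\|\ge\Big(\frac m{e\eps_*}\Big)^{m+1}=\Big(\frac{10K}e\Big)^{m+1}.
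\end{equation}
Let $\alpha$ be the function \eqref{alpha} for $u_l$. Differentiate \eqref{weyl} $m+8$ times and let $x\to0$, as \eqref{decay} permits. In the region $|\xi|\ge K/2$, $|\Re\ze'|\le|b|$, where $\xi=\Im\ze'$, the root $\ze_n$ is holomorphic because $|b|=o(K)$. There $\la$, $|\Im\ze|$ and $|\ze_n|$ are $(1+o(1))|\xi|$, and
\[
H_l(\ze)\le C|b|^2/K\le C\kappa m .
\]
By \eqref{decay} and Cauchy's theorem in the variable along $b$, we may move the contour to
\[
\ze'=i\xi+\min\{1,(2|\xi|/K-1)_+\}\,b .
\]
By \eqref{decay} again, the part $|\xi|\le K$ and the incident wave contribute at most $C(2K)^{m+1}e^{C\kappa m}$. This is negligible compared with \eqref{fail}. Since $|\xi|^{-3}$ is integrable at infinity, the part $|\xi|\ge K$ contains a point $\ze_0$ with $|\Im\ze_0|^{m+10}|\alpha(\ze_0)|\ge c(m/(e\eps_*))^m$. Here $\la_0\ge K/2$ and $|\Im\ze_0|^m\le C\la_0^m$. Thus
\begin{equation}\label{low}
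\Re\ze_0'=b,\qquad m\le20\la_0\eps_*,\qquad\|a_l(\ze_0)\|\ge c\la_0^{-10}\Big(\frac m{e\la_0\eps_*}\Big)^m .
\end{equation}

Put $\mu=\max\{\log\la_0,\ c_2m\eps_*/4\}$. We have $|\om_0-\om_*|\le C|b|/\la_0\le C\kappa\psi_*$. So by Lemma \ref{transfer}, both graphs at $\om_0$ are $(m,\eps_*/4)$-regular for $|s|\le r$. Since $\eps_*=o(r^2)$, the pair $(\ze_0,\mu)$ is admissible by (A) or (B). Also $\la_0\to\infty$ and $\rho\to0$ as $\kappa\to0$. Define
\[
W(\ze)=e^{H_1(\ze)-H_l(\ze)}\Big(\frac m{e\la\eps_*}\Big)^m,\qquad\la=|\Re\ze| .
\]
Then $\|A(\ze_0)\|\ge e^{-C\mu}W(\ze_0)$ by \eqref{low}, together with \eqref{balance} if $l=2$.

{\em The upper bound.} Let $|\ze-\ze_0|\le\rho\la_0$. Then $m|\om-\om_*|^2\le Cm(\eps_*+\rho^2)\le C\mu$. Apply Lemma \ref{near} to $v=u_g$ in the common chart of $D_1,D_3$ at $\om_*$, using the radius function $\eps'$ of Lemma \ref{transfer}. We have $\|u_g\|_{C^2}\le C\|v_g\|_{L^\infty(\mathcal O)}$ near the obstacles, and
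\begin{equation}\label{elem}
e^{-y}\le\sup_{0\le t\le1}t^me^{-ty}\le\min\Big\{1,\Big(\frac m{ey}\Big)^m\Big\}\qquad(y\ge0).
\end{equation}
The factors $1-\vartheta$ and $\eps'/\eps$ cost at most $e^{C\mu+Cm|\nu-\om_*|^2}$ at the point with normal $\nu$. Together with \eqref{away}, this gives
\[
M(\ze)e^{-H_1(\ze)}\le Ce^{-c\la}+e^{C\mu}\sup_{\nu\in U}e^{\Re\ze\cdot x_1(\nu)-H_1(\ze)+Cm|\nu-\om_*|^2}\min\Big\{1,\Big(\frac m{e\la\eps(\nu)}\Big)^m\Big\}.
\]
By \eqref{caps}, $h_1-h_l$ is convex on the cone over $U$. Hence
\[
\Re\ze\cdot x_1(\nu)-H_1(\ze)\le\Re\ze\cdot x_l(\nu)-H_l(\ze).
\]
Let $s$ be the tangential part of $x_l(\nu)$, so that $|s|\asymp|\nu-\om_*|$. Since $|\Re\ze'-b|\le\rho\la_0$,
\[
\Re\ze\cdot x_l(\nu)\le b\cdot s-c\la|s|^2+C\mu .
\]
By \eqref{low}, $m=o(\la\psi_*^2)$. For $|s|\le r$ the term $b\cdot s$ is therefore cancelled by \eqref{weight}, and the quadratic errors are absorbed by $-c\la|s|^2$. These points contribute at most $e^{C\mu}W(\ze)$ to $M(\ze)$.

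For $|s|\ge r$ we bound the minimum by $1$. Since $|b|=o(\la r)$ and $\eps_*=o(r^2)$, we have $b\cdot s-c\la|s|^2+Cm|s|^2\le-\la\eps_*$. By \eqref{elem} the contribution is again at most $e^{C\mu}W(\ze)$. The same holds for $Ce^{H_1-c\la}$, because $H_l(\ze)=o(\la)$. Thus $M(\ze)\le e^{C\mu}W(\ze)$.

Finally, $\log W$ is a function of $\Re\ze$ with Hessian $O(1/\la_0)$. On our ball it differs by $O(\mu)$ from its affine Taylor polynomial at $\ze_0$, which we take as $\ell$.
\end{proof}

\begin{theorem}\label{noexchange}
Let $D_1,D_2$ be smooth sound-soft obstacles, not necessarily convex or connected, that satisfy \eqref{data}. If $\om$ and $-\om$ are nondegenerate for both, then $R_1(\om)-R_2(\om)$ is not definite. In particular, if $n=2$, then $R_1(\om)=R_2(\om)$ for almost every $\om$.
\end{theorem}

\begin{proof}
Suppose not. By symmetry we may assume that $R_1-R_2$ is positive definite, so we are in the situation above. Take $(\ze_0,\mu)$ and $\ell$ from Lemma \ref{select}. Let $\mathcal B$ be a ball $|\ze'-\ze_0'|\le c\sqrt{\mu\la_0}$ in $\C^d$ on which Lemma \ref{gauss} applies.

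The function $\log\|A\|-\ell$ is plurisubharmonic on $\mathcal B$. It is at most $C\mu$, since $\|A\|\le CM$, and it is at least $-C\mu$ at the center. By the mean value inequality it is at least $-3C\mu$ on a set $\mathcal E$ of at least half the volume of $\mathcal B$. With a new constant $C$,
\begin{equation}\label{good}
|\mathcal E|\asymp(\mu\la_0)^d,\qquad 0<M(\ze)\le e^{C\mu}\|A(\ze)\|\quad\text{on }\mathcal E .
\end{equation}
Let $\hat A=A/\|A\|$ on $\mathcal E$.

{\em The vectors $\hat A(\ze)$ are close to a small space.} Let $L=\lceil\mu/\sqrt{\log\mu}\,\rceil$, and let $\Pi$ be the orthogonal projection onto pairs of spherical polynomials of degree less than $L$. If $g$ is orthogonal to these polynomials, the power series of the exponential gives $\|v_g\|_{L^\infty(\mathcal O)}\le C^L\|g\|/L!$. By \eqref{alpha} and \eqref{good},
\[
\|(I-\Pi)\hat A(\ze)\|\le e^{C\mu}C^L/L!\longrightarrow0\qquad\text{as }\mu\to\infty .
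\]
So eventually $\|\Pi\hat A\|^2\ge\frac12$ on $\mathcal E$, while
\begin{equation}\label{rank}
\operatorname{rank}\Pi\le CL^d=o(\mu^d).
\end{equation}

{\em The vectors $\hat A(\ze)$ are nearly orthogonal.} Rewrite \eqref{four} as
\[
(N_1+N_3)B_2=N_4B_1+N_2B_3+N_1(B_2-B_4).
\]
By \eqref{caps} and the second part of Lemma \ref{gauss},
\[
|\langle A(\ze),A(\eta)\rangle|\le C\frac{|B_1(\ze,\eta)|}{|B_2(\ze,\eta)|}\|A'(\ze)\|\|A'(\eta)\|+\la_0^{-1}\|A(\ze)\|\|A(\eta)\| .
\]
By \eqref{balance}, $\|A'(\ze)\|^2\asymp\|A(\ze)\|^2|B_2(\ze,\ze)/B_1(\ze,\ze)|$. The first part of Lemma \ref{gauss} and $R_1-R_2\ge c$ therefore give
\[
|\langle\hat A(\ze),\hat A(\eta)\rangle|\le Ce^{-c|\ze'-\eta'|^2/\la_0}+\la_0^{-1}\qquad(\ze,\eta\in\mathcal E).
\]

Consider the positive operator $T=\int_{\mathcal E}\langle\,\cdot\,,\hat A\rangle\hat A$. Since $\mu^d\le\la_0^2$, its Hilbert--Schmidt norm satisfies
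\[
\|T\|_{HS}^2=\iint_{\mathcal E\times\mathcal E}|\langle\hat A(\ze),\hat A(\eta)\rangle|^2\le C|\mathcal E|\big(\la_0^d+\la_0^{-2}|\mathcal E|\big)\le C|\mathcal E|\la_0^d .
\]
On the other hand,
\[
\tfrac12|\mathcal E|\le\tr(\Pi T)\le(\operatorname{rank}\Pi)^{1/2}\|T\|_{HS}.
\]
Hence $\operatorname{rank}\Pi\ge c|\mathcal E|\la_0^{-d}\ge c'\mu^d$. As $\mu\ge\log\la_0\to\infty$, this contradicts \eqref{rank}.
\end{proof}

\subsection{Determination of convex obstacles}

We first show that convexity and smoothness can be read from the data.

\begin{lemma}\label{competitor}
Let $D_1$ be a smooth convex obstacle of positive Gauss curvature, and let $D_2$ be any obstacle satisfying \eqref{data}. Then $D_2$ is also smooth and convex, with positive Gauss curvature.
\end{lemma}

\begin{proof}
The convex functions $h_2,h_3$ have the smooth sum $h_1+h_4$. So $h_2$ is $C^{1,1}$ away from the origin, and the convex hull of $\ov{D_2}$ is strictly convex. Every boundary point of the hull is then extreme and belongs to $\ov{D_2}$. Since the exterior is connected, $D_2$ is convex.

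{\em Decay of the far fields.} Put $\sigma_j=\|a_j(\ze)\|e^{-H_j(\ze)}$. We claim that $\sigma_2=O(\la^{-\infty})$. The functions
\[
f(\theta)=e^{-H_2(\ze)}a_2(\ze)(\theta),\qquad\tilde f(\theta)=e^{-H_3(\ze)}a_3(\bar\ze)(-\theta)
\]
are entire in $\theta$ and $O(\la)$ on compact sets. By \eqref{prod} with $\eta=ik\theta$, \eqref{basic}, and \eqref{decay} for $D_1$ and $D_4$, we have $f\tilde f=O(\la^{-\infty})$ on the sphere.

Restrict $f,\tilde f$ to a great circle through maximum points of $|f|$ and $|\tilde f|$, with arc length parameters $t_1,t_2\in[-\pi,\pi]$. After division by $C\la$ we obtain holomorphic functions $F,\tilde F$ bounded by $1$ on $|t|\le20$. Poisson's inequality for the nonpositive subharmonic functions $\log|F|$ and $\log|\tilde F|$, followed by the two constants theorem, gives
\[
C\log|F(t_1)\tilde F(t_2)|\le\frac1{2\pi}\int_0^{2\pi}\log|F\tilde F|(10e^{i\phi})\,d\phi\le c\log\max_{[-\pi,\pi]}|F\tilde F| .
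\]
Hence $\sigma_2\sigma_3=O(\la^{-\infty})$. The real part of \eqref{four} with $\eta=\ze$ and Lemma \ref{size} give $\sigma_2^2\le C\la^n(\sigma_1^2+\sigma_3^2)$. Multiplying by $\sigma_2^2$ proves the claim.

The exterior of $D_2$ is a union of half-spaces. So the claim and \eqref{weyl} show that every derivative of every total field $u_g$ of $D_2$ is bounded in the exterior. By the extension theorem for Lipschitz domains, $u_g$ extends smoothly across $\pa D_2$.

{\em Smoothness of the boundary.} Fix $x_0\in\pa D_2$ and let $\Omega_r=B(x_0,r)\setminus\ov{D_2}$. For small $r$, the solution $v$ of the Helmholtz equation in $\Omega_{2r}$ with boundary values $\operatorname{dist}(\cdot,D_2)$ is positive.

The fields $u_g$ approximate $v$ in $L^2(\Omega_r)$. Indeed, let $q\in L^2(\Omega_r)$ satisfy $\int qu_g=0$ for all $g$. The radiating solution of $(\Delta+k^2)w=q$, $w|_{\pa D_2}=0$, then has zero far field pattern. So it vanishes outside $\ov{D_2}\cup\ov{B(x_0,r)}$, and Green's formula gives $\int qv=0$.

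The functions $e^{kt}v$ and $e^{kt}(u_g-v)$ are harmonic in $\Omega_r\times\R$. The boundary Harnack principle \cite{Dahlberg} says that positive harmonic functions vanishing on a part of a Lipschitz boundary are locally comparable. Applied to $e^{kt}v$ and a harmonic majorant of $e^{kt}|u_g-v|$, it gives $|u_g-v|\le C\|u_g-v\|_{L^2(\Omega_r)}\,v$ near $x_0$. So $\Re u_g\ge v/2$ near $x_0$ for some $g$. Hopf's lemma in a supporting half-space now gives $\nabla\Re u_g(x_0)\ne0$.

Near $x_0$, the Lipschitz hypersurface $\pa D_2$ lies in the smooth hypersurface $\{\Re u_g=0\}$, and hence coincides with it. Thus $D_2$ is smooth. Its curvature is positive because the inverse Gauss map $\nabla h_2$ is Lipschitz.
\end{proof}

\begin{theorem}\label{main}
Let $n\in\{2,3\}$ and $k>0$. Let $D_1\subset\R^n$ be a convex sound-soft obstacle with $C^\infty$ boundary of positive Gauss curvature, and let $D_2$ be any sound-soft Lipschitz obstacle. If
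\[
|u^\infty_{D_1}(\hx,\theta)|=|u^\infty_{D_2}(\hx,\theta)|
\]
for all $(\hx,\theta)$ in a nonempty open subset of $\Sp^{n-1}\times\Sp^{n-1}$, then $D_2=D_1+y$ for some $y\in\R^n$.
\end{theorem}

\begin{proof}
By Lemma \ref{competitor}, both obstacles are smooth and convex, and every direction is nondegenerate. By Lemma \ref{identities}, $h_1-h_2$ is odd. By Theorem \ref{noexchange}, its Hessian $R_1-R_2$ is nowhere definite. Lemma \ref{odd} shows that $h_1-h_2$ is linear, so the two convex sets are translates.
\end{proof}

The modulus of the Fourier transform of any real function is even. For obstacles, the corresponding symmetry of the data is exceptional.

\begin{corollary}
Let $D$ be a smooth convex sound-soft obstacle of positive Gauss curvature, and fix $k>0$. Then $|u^\infty_D(\hx,\theta)|=|u^\infty_D(\theta,\hx)|$ for all $\hx,\theta$ if and only if $D$ has a center of symmetry.
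\end{corollary}

\begin{proof}
By reciprocity, $u_D^\infty(\theta,\hx)=u_D^\infty(-\hx,-\theta)=u^\infty_{-D}(\hx,\theta)$. So the condition says that $D$ and $-D$ have the same phaseless data. By Theorem \ref{main} and translation invariance, this holds exactly when $-D$ is a translate of $D$.
\end{proof}

\end{document}
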